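\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Dia}{\mathcal{D}}
\newcommand{\Ccod}{\mathcal{C}_{\mathrm{cod}}}
\newcommand{\mincut}{\textup{min-cut}}
\newcommand{\gap}{\textup{gap}}
\newcommand{\from}[1]{&&[\text{from #1}]}

\title{Network Computing of Symmetric Functions:\\ Polynomial Gaps in the Cut-Set Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver in a directed acyclic network must compute, with zero error, a target function of the messages of $s$ sources over an alphabet of size $q$. Appuswamy, Franceschetti, Karamchandani, and Zeger showed that their min-cut can exceed the computing capacity by a factor of order $(\log s)^{1-\epsilon}$. We show that for symmetric target functions over growing alphabets this factor can be polynomial in $s$. Among functions that add a common vector encoding of the messages, the worst-case factor is $\Theta(\sqrt s)$, and power sums on an affine plane attain it. For the mean absolute deviation with $q\ge s^3$, the worst-case factor lies between $\Omega(s/\log s)$ and $s$. For the histogram, and for the median of an odd number of messages, it is $\Theta(q\log s/\log q)$ when $q=s^{\alpha+o(1)}$ with $\alpha<1/2$. We also show that the guarantees of those authors for divisible and $\lambda$-exponential functions have the best possible constant. Their guarantee for symmetric functions is asymptotically within a factor $2$ of the best possible for fixed $q$, and their guarantee for $\lambda$-bounded functions is within a factor $4$ for integer $\lambda$.
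\end{abstract}

\section{Introduction}

In network computing, sources hold messages, every node may code, and one receiver must evaluate a target function of the messages without error. The computing capacity measures how many evaluations can be made per use of the network. This paper asks how badly cuts can overestimate that capacity when the target function is symmetric, as most statistics gathered by a network are.

Appuswamy, Franceschetti, Karamchandani, and Zeger \cite{AFKZ} defined a min-cut for this problem and bounded its ratio to the capacity for four classes of target functions. For symmetric functions, their bound is logarithmic in the number $s$ of sources and nearly linear in the alphabet size. Their example in the other direction uses the binary arithmetic sum and has a ratio of order $(\log s)^{1-\epsilon}$ \cite[Theorem 4.7]{AFKZ}. It leaves open whether the ratio is logarithmic for symmetric functions over every alphabet.

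Later work has sharpened the cut-set bound. Huang, Tan, Yang, and Guang \cite{HTYG} found that the min-cut of \cite{AFKZ} is not an upper bound for every function, and they corrected it. Guang, Yeung, Yang, and Li \cite{GYYL} improved the corrected bound by partitioning cuts, and Guang and Zhang \cite{GZ} showed that the improved bound is still not always tight. We know of no earlier example in this model in which a symmetric function has a superlogarithmic ratio. In a different model, with random sources and interactive broadcast, Ma, Ishwar, and Gupta \cite{MIG} showed that cut-set bounds can have the wrong order of growth.

Our two converses adapt known tools. The first uses the inequality of Kaimanovich and Vershik \cite{KV}, by which the entropy increments of a random walk decrease. Sun \cite{Sun} recently used a related sumset inequality to beat a cut-set bound by a constant factor in a linear problem with three users. The second converse uses a counting argument from the study of simultaneous messages \cite{BGKL,PRS}. In both cases the task is to find a network on which the tool gives a small capacity although every cut is large.

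The results are listed in Section~\ref{sec:contrib}, once the notation is in place.

\subsection{Network model and definitions}

We use the model of \cite{AFKZ}. A \emph{network} $\N$ is a finite directed acyclic multigraph with sources $\sigma_1,\dots,\sigma_s$, where $s\ge2$, and a receiver $\rho$ that is not a source. Every node has a path to $\rho$, and every node without in-edges is a source. The alphabet is $\A=\{0,\dots,q-1\}$ with $q\ge2$. A \emph{target function} $f$ is defined on $\A^s$ and depends on each argument. \emph{From here on, logarithms and entropies are to base $q$ unless another base is shown.}

In a $(k,n)$ code, each source holds a message vector in $\A^k$. Each edge carries a vector in $\A^n$, which is an arbitrary function of the vectors received or held by its tail. The code is a \emph{solution} if the receiver always obtains the $k$ componentwise values of $f$. The \emph{computing capacity} $\Ccod(\N,f)$ is the supremum of $k/n$ over all solutions.

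\begin{definition}
Let $I\subseteq\{1,\dots,s\}$. Two assignments to the arguments in $I$ are equivalent if they give the same value of $f$ under every assignment to the other arguments. The \emph{footprint size} $R_{I,f}$ is the number of equivalence classes, and $\hat R_f$ is its minimum over nonempty $I$.
\end{definition}

\begin{definition}
For an edge set $C$, let $I_C$ be the set of indices of the sources all of whose paths to $\rho$ meet $C$. These sources are \emph{separated} by $C$, and $C$ is a \emph{cut} if $I_C\neq\emptyset$. Define
$$
\mincut(\N,f)=\min_{\text{cuts }C}\frac{|C|}{\log R_{I_C,f}},\qquad
\gap(\N,f)=\frac{\mincut(\N,f)}{\Ccod(\N,f)},\qquad
\Gamma(f)=\sup_{\N}\gap(\N,f),
$$
where the supremum is over all networks with $s$ sources.
\end{definition}

A \emph{Steiner tree} is a minimal subgraph in which every source has a path to $\rho$. The packing number $\Pi(\N)$ is the largest total weight that can be put on Steiner trees, with nonnegative weights, so that each edge bears weight at most $1$. We write $D(\N)$ for the number of in-edges of $\rho$.

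\begin{remark}\label{rem:later}
Our lower bounds on the gap also apply to the later cut-set bounds. The bound of \cite{HTYG} replaces $R_{I_C,f}$ by a number that is no larger, so it is at least $\mincut(\N,f)$.

The bound of \cite{GYYL} replaces $R_{I_C,f}$ by a count attached to a partition of $C$ into cuts $C_1,\dots,C_l$. That count is a sum of at most $R_{I_C,f}$ terms. Each term counts $l$-tuples of classes of equivalence relations coarser than those defining the numbers $R_{I_{C_j},f}$. Its logarithm is therefore at most
$$
\log R_{I_C,f}+\sum_{j=1}^l\log R_{I_{C_j},f}\le\frac{2|C|}{\mincut(\N,f)} .
$$
So the bound of \cite{GYYL} is always at least $\frac12\mincut(\N,f)$.
\end{remark}

\subsection{Classes of target functions}

A target function is \emph{symmetric} if permuting its arguments does not change it. In that case $R_{I,f}$ depends only on $|I|$, and we put $h(m)=\log R_{I,f}$ for $|I|=m$.

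A target function is \emph{$\lambda$-exponential} if $\log R_{I,f}\ge\lambda|I|$ for all $I$, and \emph{$\lambda$-bounded} if $\log R_{I,f}\le\lambda$ for all $I$. It is \emph{divisible} if there are functions $f^I$ of the arguments in $I$ with three properties: $f^{\{1,\dots,s\}}=f$; no $f^I$ takes more values than $f$; and $f^I$ is determined by $f^{I_1},\dots,f^{I_l}$ whenever $I_1,\dots,I_l$ partition $I$.

Let $P(s)$ be the least prime greater than $s$. Theorems 4.2--4.5 of \cite{AFKZ} give the following four guarantees:
\begin{align}
\gap(\N,f)&\le D(\N)/\Pi(\N) &&\text{if $f$ is divisible,}\label{eq:div}\\
\gap(\N,f)&\le (q-1)\log P(s)/\log\hat R_f &&\text{if $f$ is symmetric,}\label{eq:sym}\\
\gap(\N,f)&\le 1/\lambda &&\text{if $f$ is $\lambda$-exponential,}\label{eq:exp}\\
\gap(\N,f)&\le \lambda/\log\hat R_f &&\text{if $f$ is $\lambda$-bounded and every node except $\rho$ is a source.}\label{eq:bdd}
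\end{align}
By \eqref{eq:sym}, a polynomial gap for symmetric functions requires $q$ to grow with $s$.

\begin{definition}
A target function is \emph{additive} if $f(x)=\phi(x_1)+\dots+\phi(x_s)$ for an injective map $\phi$ from $\A$ to a vector space over some field. For such a function, let
$$
H_m=H\bigl(\phi(U_1)+\dots+\phi(U_m)\bigr),
$$
where $U_1,\dots,U_m$ are independent and uniform on $\A$.
\end{definition}

For an additive function, two assignments are equivalent exactly when their partial sums agree. Hence $q^{h(m)}$ is the number of sums of $m$ elements of $\phi(\A)$, with repetition allowed. It follows that $h(1)=1$, that $h$ is nondecreasing and subadditive, and that $h(m)\ge H_m\ge1$. Additive functions are symmetric and divisible, and they have $\hat R_f=q$. For them, $\mincut(\N,f)$ equals the corrected upper bound of \cite{HTYG}.

\begin{definition}
We use the following symmetric functions, of which the first two are additive. Here $c_a=|\{i:x_i=a\}|$.
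\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Target function & Value & Comments\\
\hline\hline
\emph{power sums} $f_r$ & $\bigl(\sum_i x_i,\sum_i x_i^2,\dots,\sum_i x_i^r\bigr)$ & in $\F_q^r$, with $1\le r\le s$ and $q>r$ prime\\
\hline
\emph{histogram} & $(c_0,\dots,c_{q-1})$ & in $\mathbb{R}^q$\\
\hline
\emph{median} & the $\frac{s+1}{2}$-th smallest $x_i$ & $s$ odd\\
\hline
\emph{mean absolute deviation} & $\frac1s\sum_i|x_i-\bar x|$ & $\bar x=\frac1s\sum_i x_i$, in $\mathbb{R}$\\
\hline
\emph{lookup} & $(\tau,c_\tau)$ & $\tau=\sum_i x_i \bmod q$\\
\hline
\end{tabular}
\end{center}
For the power sums we write $\delta=\log r$. Thus $0\le\delta<1$, and $\delta\to0$ as $q\to\infty$ with $r$ fixed.
\end{definition}

\subsection{Contributions}\label{sec:contrib}

Section~\ref{sec:upper} gives two upper bounds on the computing capacity, both valid for arbitrary codes and block lengths (Theorems~\ref{th:walk} and~\ref{th:diamond}). Section~\ref{sec:lower} shows that every additive function has gap at most $\sqrt{10s}$ in every network (Theorem~\ref{th:additive}).

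Section~\ref{sec:tight} contains the main results. Power sums over large fields have gap at least $(\frac14-o(1))\sqrt s$ (Corollary~\ref{cor:sqrt}). They also show that the constants in \eqref{eq:div} and \eqref{eq:exp} are optimal, and that \eqref{eq:bdd} is optimal within a factor $4$ for integer $\lambda$ (Theorem~\ref{th:three}). The histogram and the median attain \eqref{eq:sym} up to a constant factor when $q=s^{\alpha+o(1)}$ with $\alpha<1/2$ (Theorem~\ref{th:hist}). The mean absolute deviation has gap $\Omega(s/\log_2 s)$ when $q\ge s^3$ (Theorem~\ref{th:mad}). For $q=s^{\alpha+o(1)}$ with any $\alpha>0$, the largest gap of a symmetric function with $\hat R_f=q$ is $s^{\min\{\alpha,1\}+o(1)}$ (Theorem~\ref{th:exponent}).

Section~\ref{sec:example} examines the affine plane. It gives two networks in which every set of sources has the same minimum cut, but whose capacities for a power sum function differ by a factor of order $\sqrt s$. Section~\ref{sec:concl} concludes, and two lemmas are proved in the Appendix.

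\section{Upper bounds on the computing capacity}\label{sec:upper}

The first bound applies when each source can influence only a few in-edges of the receiver.

\begin{theorem}\label{th:walk}
Let $f$ be additive. Suppose that, for each source of $\N$, at most $w$ in-edges of $\rho$ lie on paths from that source. Then for every integer $m\ge1$,
$$
\Ccod(\N,f)\le\frac{w+(m-1)D(\N)/s}{H_m}.
$$
\end{theorem}

\begin{proof}
Consider a $(k,n)$ solution, and let all messages be independent and uniform. Let $X_i$ be the result of applying $\phi$ to each component of the message vector of $\sigma_i$. Let $Z$ be the tuple of vectors on the in-edges of $\rho$. Since the $X_i$ are independent,
$$
\sum_{i=1}^s I(X_i;Z)\le I(X_1,\dots,X_s;Z)\le nD(\N).
$$
Fix an index $i$ with
\begin{equation}\label{eq:small}
I(X_i;Z)\le nD(\N)/s .
\end{equation}
Let $Y$ be the part of $Z$ on the edges that lie on no path from $\sigma_i$, and let $T=\sum_{j\ne i}X_j$. The pair $(Y,T)$ depends only on the other sources, so it is independent of $X_i$. The pair $(Y,T+X_i)$ is a function of $Z$, because the receiver computes $T+X_i$.

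Put $W_1=X_i$, and let $W_2,\dots,W_m$ be copies of $X_i$ that are independent of each other and of all the messages. For $1\le j\le m$, define
$$
a_j=H(T+W_1+\dots+W_j\mid Y).
$$
Then
\begin{equation}\label{eq:ends}
a_1\le H(Z\mid Y)\le wn,\qquad a_m\ge H(T+W_1+\dots+W_m\mid Y,T)=kH_m .
\end{equation}
For $2\le j\le m$, the sum $W_1+\dots+W_{j-1}$ is independent of $(Y,T,W_j)$. Hence
\begin{align*}
a_j-a_{j-1}&=I(W_j;\,T+W_1+\dots+W_j\mid Y)\from{the independence of $W_j$}\\
&\le I(W_j;\,T+W_j\mid Y)\from{data processing}\\
&=I(X_i;\,T+X_i\mid Y)\from{equality of distributions}\\
&\le I(X_i;Z)\from{$(Y,T+X_i)$ being a function of $Z$}\\
&\le nD(\N)/s\from{\eqref{eq:small}}.
\end{align*}
Summing over $j$ and using \eqref{eq:ends} gives $kH_m\le wn+(m-1)nD(\N)/s$.
\end{proof}

The theorem can be read as follows. When $D(\N)$ is small, the receiver learns almost nothing about some source. The edges influenced by that source then need nearly as much capacity as if $m$ sources stood in its place. No cut need detect this, because those edges may separate only one source.

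The second bound concerns a specific family of networks. For $1\le d<s$, let $\Dia_{d,s}$ have \emph{inner} sources $\sigma_1,\dots,\sigma_d$ and \emph{outer} sources $\sigma_{d+1},\dots,\sigma_s$. It has one edge from each outer source to each inner source, and one edge from each inner source to $\rho$. The network $\Dia_{2,3}$ is the example of \cite[Section 5]{AFKZ}.

\begin{theorem}\label{th:diamond}
Let $f$ be any target function, and let $B_1,\dots,B_d$ be two-element subsets of $\A$. Suppose that, as $y$ ranges over $\A^{s-d}$, there are at least $K\ge2$ distinct maps $z\mapsto f(z,y)$ on $B_1\times\dots\times B_d$. Then
$$
\Ccod(\Dia_{d,s},f)\le\frac{2d}{\log K}.
$$
If also $|f(\A^s)|\le q^d$, then $\mincut(\Dia_{d,s},f)\ge1$.
\end{theorem}

\begin{proof}
Consider a $(k,n)$ solution, and let $y^{(1)},\dots,y^{(k)}\in\A^{s-d}$ be the $k$ components of the outer message vectors. For $j\le d$ and $b\in B_j$, record the vector that $\sigma_j$ sends to $\rho$ when its own message vector is $(b,\dots,b)$. This vector does not depend on the other inner sources. The $2d$ recorded vectors therefore determine $f(z,y^{(l)})$ for every $z\in B_1\times\dots\times B_d$ and every $l\le k$. Hence $q^{2dn}\ge K^k$, which is the first claim.

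Now let $C$ be a cut. If $C$ contains all $d$ in-edges of $\rho$, then it separates every source, and $|C|\ge d\ge\log|f(\A^s)|=\log R_{I_C,f}$. Otherwise, fix an inner source $\sigma_j$ whose out-edge is not in $C$. Then $C$ contains the out-edge of each separated inner source, and the edge to $\sigma_j$ from each separated outer source. So $|C|\ge|I_C|\ge\log R_{I_C,f}$.
\end{proof}

\section{Lower bounds on the computing capacity}\label{sec:lower}

We use two known achievability results. First, the receiver can obtain all the messages at any rate below $\min_C|C|/|I_C|$; see \cite{LL} and \cite[Theorem 3.1]{AFKZ}. Second, when the alphabet is a finite field, it can obtain their sum at any rate below $\min_C|C|$; see \cite{RD} and \cite[Theorem 3.2]{AFKZ}. Both minima are over cuts.

\begin{lemma}\label{lem:codes}
Let $f$ be symmetric.
\begin{itemize}
\item[(i)] $\Gamma(f)\le\max_{1\le m\le s}m/h(m)$.
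\item[(ii)] Suppose that $p$ is prime, $\theta:\A\to\F_p^\ell$, and $\theta(x_1)+\dots+\theta(x_s)$ determines $f(x)$. Then
$$
\Ccod(\N,f)\ge\frac{\min_C|C|}{\ell\log p}\quad\text{for every }\N,\qquad\text{and}\qquad\Gamma(f)\le\frac{\ell\log p}{\log\hat R_f}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
A cut that separates $m$ sources has $|C|/m\ge\mincut(\N,f)\,h(m)/m$. Sending all the messages to the receiver therefore gives (i).

For (ii), repeat a $(k,n)$ solution for the sum over $\F_p$ a total of $c\ell$ times. This computes $ck$ values of $f$, and the field symbols on each edge fit into $\lceil c\ell n\log p\rceil$ symbols of $\A$. Letting $c\to\infty$ gives the first inequality. The second follows because $\mincut(\N,f)\le\min_C|C|/\log\hat R_f$.
\end{proof}

The next proof uses Lemma~\ref{lem:hash} from the Appendix.

\begin{theorem}\label{th:additive}
If $f$ is additive, then
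$$
\Gamma(f)\le\min\Bigl\{5h(s),\ \frac{2s}{h(s)}\Bigr\}\le\sqrt{10s}.
$$
In particular, $\Ccod(\N,f)\ge\mincut(\N,f)/\sqrt{10s}$ for every network and every alphabet size.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hash} supplies a map $\theta$ with $\ell\log p\le5h(s)$, so Lemma~\ref{lem:codes}(ii) gives $\Gamma(f)\le5h(s)$. Since $h$ is nondecreasing and subadditive, $h(s)\le\lceil s/m\rceil h(m)\le2s\,h(m)/m$ for $1\le m\le s$. So Lemma~\ref{lem:codes}(i) gives $\Gamma(f)\le2s/h(s)$. The smaller of the two bounds is at most their geometric mean.
\end{proof}

\section{On the tightness of the min-cut guarantees}\label{sec:tight}

To obtain a large gap from Theorem~\ref{th:walk}, we need a network in which small sets of sources have nearly disjoint routes while the receiver has few in-edges. Points and hyperplanes provide one.

\begin{definition}
Let $t$ be prime, and let $e\ge2$ be the least integer with $t^e\ge s$. The sources of the \emph{hyperplane network} $\Hyp_{t,s}$ are any $s$ distinct points of $\F_t^e$. There is one relay node for each affine hyperplane that contains a source. Each source has one edge to every hyperplane containing it, and each hyperplane has one edge to $\rho$. We write $w=(t^e-1)/(t-1)$ for the number of hyperplanes through a point.
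\end{definition}

\begin{lemma}\label{lem:hyp}
The network $\Hyp_{t,s}$ has $D(\Hyp_{t,s})\le tw$ and $\Pi(\Hyp_{t,s})\ge w$. Every cut $C$ that separates at least $m\ge1$ sources satisfies
\begin{equation}\label{eq:expand}
|C|\ge\frac{wtm}{t+m-1}\ge\frac{wt}{t+\Lambda-1}\,\min\{m,\Lambda\}\qquad\text{for every real }\Lambda\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The hyperplanes of $\F_t^e$ form $w$ parallel classes of size $t$. Each class gives a Steiner tree, and these trees are edge-disjoint. This proves the first two claims.

Choose $m$ separated sources, and let $\nu_L$ be the number of them on the hyperplane $L$. Two distinct points lie on $(t^{e-1}-1)/(t-1)\le w/t$ common hyperplanes. Thus
$$
\sum_L\nu_L=mw,\qquad\sum_L\nu_L^2\le mw+\frac{m(m-1)w}{t}.
$$
By the Cauchy--Schwarz inequality, at least $wtm/(t+m-1)$ hyperplanes have $\nu_L>0$. The cut contains an edge incident with each of them, and every edge is incident with exactly one hyperplane. This gives the first inequality of \eqref{eq:expand}. The second is immediate for $m\le\Lambda$, and it holds for $m\ge\Lambda$ because $x/(t+x-1)$ increases with $x$.
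\end{proof}

\begin{lemma}\label{lem:master}
Let $f$ be additive with $h(s)\le\Lambda$. For every prime $t$ and integer $m\ge1$,
\begin{equation}\label{eq:master}
\gap(\Hyp_{t,s},f)\ge\frac{H_m}{\left(1+\frac{\Lambda-1}{t}\right)\left(1+\frac{(m-1)t}{s}\right)} .
\end{equation}
\end{lemma}

\begin{proof}
We have $h(j)\le\min\{j,\Lambda\}$ for all $j\le s$, and each source reaches exactly $w$ in-edges of $\rho$. Hence
\begin{align*}
\mincut(\Hyp_{t,s},f)&\ge\frac{wt}{t+\Lambda-1}\from{\eqref{eq:expand}}\\
\Ccod(\Hyp_{t,s},f)&\le\frac{w+(m-1)tw/s}{H_m}\from{Theorem~\ref{th:walk}}.
\end{align*}
Dividing gives the result.
\end{proof}

We first apply this to the power sums $f_r$. Since $q>r$ is prime, Newton's identities show that the first $m\le r$ power sums of $m$ elements of $\F_q$ determine those elements up to order. Lemma~\ref{lem:entropy}(i) in the Appendix then gives $H_m\ge(1-\delta)m$ for $m\le r$. Because $h$ is nondecreasing and $h(m)\ge H_m$,
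\begin{equation}\label{eq:profile}
H_r\ge(1-\delta)r,\qquad(1-\delta)\min\{m,r\}\le h(m)\le\min\{m,r\}\quad(1\le m\le s).
\end{equation}

\begin{theorem}\label{th:power}
Let $t$ be the least prime with $t\ge\sqrt s$. Then
$$
(1-\delta)\,\frac{\sqrt s}{t}\cdot\frac{r}{(1+r/\sqrt s)^2}\ \le\ \gap(\Hyp_{t,s},f_r)\ \le\ \Gamma(f_r)\ \le\ \min\Bigl\{r,\ \frac{s}{(1-\delta)r}\Bigr\}.
$$
\end{theorem}

\begin{proof}
Apply \eqref{eq:master} with $\Lambda=m=r$. Since $t\ge\sqrt s$, the two factors in the denominator are at most $1+r/\sqrt s$ and $(t/\sqrt s)(1+r/\sqrt s)$, respectively. With \eqref{eq:profile}, this gives the lower bound. The upper bound $r$ is Lemma~\ref{lem:codes}(ii) with $\theta=\phi$. The other upper bound follows from Lemma~\ref{lem:codes}(i) and \eqref{eq:profile}.
\end{proof}

By the prime number theorem, $t/\sqrt s\to1$ as $s\to\infty$. If also $\delta\to0$, the theorem gives $\Gamma(f_r)=(1+o(1))\min\{r,s/r\}$ whenever $r/\sqrt s$ tends to $0$ or to $\infty$. The choice $r=\lfloor\sqrt s\rfloor$, together with Theorem~\ref{th:additive}, gives the following.

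\begin{corollary}\label{cor:sqrt}
The supremum of $\Gamma(f)$ over all alphabets and all additive functions of $s$ arguments lies between $(\frac14-o(1))\sqrt s$ and $\sqrt{10s}$. For every prime $q\ge s$, we already have $\Gamma(f_{\lfloor\sqrt s\rfloor})\ge(\frac18-o(1))\sqrt s$.
\end{corollary}

The same functions show how far \eqref{eq:div}, \eqref{eq:exp}, and \eqref{eq:bdd} can be improved.

\begin{theorem}\label{th:three}
Let $\epsilon>0$. Each of the following holds for some network $\N$ and some power sum function $f$.
\begin{itemize}
\item[(i)] For any given prime $t$: $f$ is divisible, $D(\N)/\Pi(\N)\le t$, and $\gap(\N,f)\ge(1-\epsilon)t$.
\item[(ii)] For any given $\lambda\in(0,1)$: $f$ is $\lambda$-exponential and $\gap(\N,f)\ge(1-\epsilon)/\lambda$.
\item[(iii)] For any given integer $\lambda\ge1$: $f$ is $\lambda$-bounded, $\hat R_f=q$, every node except $\rho$ is a source, and $\gap(\N,f)\ge(1-\epsilon)\lambda/4$.
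\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\N=\Hyp_{t,s}$, so that $D(\N)/\Pi(\N)\le t$ by Lemma~\ref{lem:hyp}. By \eqref{eq:master} and \eqref{eq:profile},
$$
\gap(\N,f_r)\ge t\cdot\frac{r}{t+r-1}\cdot\frac{1-\delta}{1+(r-1)t/s}.
$$
Choose $r$, then $s$, and then $q$ sufficiently large.

(ii) Let $r=\lfloor\lambda s\rfloor+1$, and choose $q$ so large that $(1-\delta)r\ge\lambda s$. By \eqref{eq:profile}, $h(m)\ge(1-\delta)rm/s\ge\lambda m$ for all $m\le s$, so $f_r$ is $\lambda$-exponential. As $s\to\infty$ we have $\delta\to0$, and the lower bound in Theorem~\ref{th:power} tends to $1/\lambda$.

(iii) Let $r=\lambda$. For every $\Delta\ge3$ there is a finite $\Delta$-regular simple graph $G$ with no cycle of length at most $r$ \cite{ES}. Take $\Delta\ge r$, and create a source for each vertex and each edge of $G$. Each edge-source has one link to each of its two endpoints, and each vertex-source has one link to $\rho$. Then $D(\N)/s=2/(\Delta+2)$, and Theorem~\ref{th:walk} with $w=2$ and $m=r$ gives
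$$
\Ccod(\N,f_r)\le\frac{2+2(r-1)/(\Delta+2)}{(1-\delta)r}.
$$

Let $C$ be a cut, and let $U$ be the set of vertices whose link to $\rho$ is in $C$. If $|U|\ge r$, then $|C|\ge r\ge h(|I_C|)$. Otherwise $U$ induces a forest, so at most $|U|$ edges of $G$ have both endpoints in $U$. Every other separated edge-source has one of its own links in $C$, and the separated vertex-sources are exactly $U$. Thus $h(|I_C|)\le|I_C|\le2|U|+(|C|-|U|)\le2|C|$. Therefore $\mincut(\N,f_r)\ge1/2$, and it suffices to take $\Delta$ and $q$ large.
\end{proof}

We turn to \eqref{eq:sym}. The next theorem shows that its factors $q-1$ and $\log P(s)$ are needed together.

\begin{theorem}\label{th:hist}
Let $s\to\infty$ with $q=s^{\alpha+o(1)}$.
\begin{itemize}
\item[(i)] If $0\le\alpha<1/2$, and $f$ is the histogram or (for odd $s$) the median, then
$$
\bigl(\tfrac12-\alpha-o(1)\bigr)(q-1)\log s\ \le\ \Gamma(f)\ \le\ (1+o(1))(q-1)\log s .
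$$
\item[(ii)] If $0<\alpha<1$ and $f$ is the histogram, then $\Gamma(f)=s^{\min\{\alpha,1-\alpha\}+o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $f$ be the histogram and put $\Lambda=(q-1)\log(s+1)$. Then $h(s)\le\Lambda=s^{\alpha+o(1)}$.

For (i), let $t$ be the least prime that is at least $\Lambda\ln s$, and put
$$
j=\Bigl\lfloor\frac{s}{qt\ln s}\Bigr\rfloor=s^{1-2\alpha+o(1)},\qquad m=jq .
$$
Both factors in the denominator of \eqref{eq:master} are at most $1+1/\ln s$. By Lemma~\ref{lem:entropy}(ii), $H_m\ge\frac{q-1}{2}\log j$. This proves the lower bound. The upper bound follows from \eqref{eq:sym}, since $\hat R_f=q$ and $P(s)\le2s$.

For (ii), let $t$ be the least prime that is at least $\Lambda$, and put $m=\min\{\lfloor q/2\rfloor,\lfloor s/t\rfloor\}$. Lemma~\ref{lem:entropy}(i) gives $H_m\ge m\log2$, so \eqref{eq:master} gives
$$
\Gamma(f)\ge\frac{m\log2}{4}=s^{\min\{\alpha,1-\alpha\}+o(1)} .
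$$
For large $s$ we have $s\ge q$, so $(c_1,\dots,c_{q-1})$ takes every value in $\{0,1\}^{q-1}$. Hence $(q-1)\log2\le h(s)\le\Lambda$, and $h(s)=s^{\alpha+o(1)}$. Theorem~\ref{th:additive} now gives the matching upper bound.

It remains to prove (i) for the median. Write $s=2s'-1$, and choose $\Lambda$, $t$, and $m$ as in the proof of (i) with $s'$ in place of $s$. Form $\N$ from $\Hyp_{t,s'}$ by adding $s'-1$ sources, each with $w$ parallel edges to $\rho$.

If $s'-l$ of the added sources hold $0$ and the other $l-1$ hold $q-1$, then the median is the $l$-th smallest original message. Given a solution for the median in $\N$, the receiver of $\Hyp_{t,s'}$ can simulate the added sources with these constant message vectors for each $l=1,\dots,s'$. It thereby computes the histogram. So the capacity of $\N$ for the median is at most that of $\Hyp_{t,s'}$ for the histogram.

Suppose that a cut of $\N$ separates $m_1$ original sources and $m_2$ added sources. The histogram of the former and the values of the latter determine the equivalence class for the median. The logarithm of the footprint size is therefore at most $\min\{m_1,\Lambda\}+m_2$. By \eqref{eq:expand}, the cut has at least
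$$
\frac{wt}{t+\Lambda-1}\min\{m_1,\Lambda\}+wm_2
$$
edges. So the min-cut is at least $wt/(t+\Lambda-1)$, and the lower bound for the histogram carries over.

Finally, for any nonempty $I$, give every argument in $I$ the value $a$, and split the other arguments as evenly as possible between $0$ and $q-1$. The median is then $a$. Thus the median has $\hat R_f=q$, and \eqref{eq:sym} gives the upper bound.
\end{proof}

For $q=2$ the histogram is equivalent to the arithmetic sum, so part (i) also removes the $\epsilon$ from the example of \cite{AFKZ}.

Symmetric functions that are not additive can have gaps far above $\sqrt s$. In the next proof, about $\log_2 s$ sources move the mean across the data, and the resulting deviations reveal a constant fraction of that data.

\begin{theorem}\label{th:mad}
If $s\ge16$, $q\ge s^3$, and $f$ is the mean absolute deviation, then
$$
\frac{s}{48\log_2 s}\le\Gamma(f)\le s .
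$$
The lower bound holds in a network in which every node except $\rho$ is a source.
\end{theorem}

\begin{proof}
Write $x^+=\max\{x,0\}$. Since the deviations from the mean sum to zero,
\begin{equation}\label{eq:half}
\frac s2 f(x)=\sum_{i=1}^s(\bar x-x_i)^+ .
\end{equation}
If one argument is $a$ and the rest are $0$, then $f=2(s-1)a/s^2$. Hence $h(m)\ge1$ for all $m\ge1$, and Lemma~\ref{lem:codes}(i) gives $\Gamma(f)\le s$.

For the lower bound we use $\Dia_{d,s}$ with
$$
d=\lfloor\log_2 s\rfloor-1\ge3,\qquad M=2^d-1,\qquad b=\Bigl\lfloor\frac{q-1}{s^2}\Bigr\rfloor .
$$
Then $3s/16\le M<s/2$ and $d+M+1\le s$. Since $q\ge s^3\ge2^{12}$, we have $b\ge q/(2s^2)\ge q^{1/3}/2\ge q^{1/4}$. The number $s^2f$ is an integer in $[0,s^2(q-1)]$, so $|f(\A^s)|\le s^2q\le q^d$.

Let $B_j=\{0,2^{j-1}sb\}\subseteq\A$. As $z$ ranges over $B_1\times\dots\times B_d$, the sum of the inner messages takes each value $lsb$ with $0\le l\le M$. For $u\in\{0,\dots,b-1\}^M$, assign to $M+1$ of the outer sources the messages
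$$
y_i=(s+i-1)b+u_i\quad(1\le i\le M),\qquad y_*=s^2b-\sum_{i=1}^My_i ,
$$
and assign $0$ to the others. We have $\sum_iy_i\le M(s+M)b\le\frac34s^2b$, and so
$$
0\le y_i<(s+M)b\le\tfrac14s^2b\le y_*\le s^2b\le q-1 .
$$
In particular, all these messages lie in $\A$.

The outer messages sum to $s^2b$. When the inner messages sum to $lsb$, the mean is therefore $(s+l)b$, whatever $u$ is. The message $y_i$ is below the mean exactly when $i\le l$, and $y_*$ is never below it. By \eqref{eq:half},
$$
\frac s2f(z,y)=g(z)-(u_1+\dots+u_l),
$$
where $g(z)$ does not depend on $u$. So the map $z\mapsto f(z,y)$ determines $u$, and Theorem~\ref{th:diamond} applies with $K=b^M$. It gives
$$
\gap(\Dia_{d,s},f)\ge\frac{M\log b}{2d}\ge\frac{3s}{128\log_2s}\ge\frac{s}{48\log_2 s}.
$$
\end{proof}

The same networks give the exponent of the worst gap for every polynomial alphabet size.

\begin{theorem}\label{th:exponent}
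Let $s\to\infty$ with $q=s^{\alpha+o(1)}$, where $\alpha>0$. The largest value of $\Gamma(f)$ over symmetric target functions with $\hat R_f=q$ is $s^{\min\{\alpha,1\}+o(1)}$.
\end{theorem}

\begin{proof}
For any such $f$, \eqref{eq:sym} and Lemma~\ref{lem:codes}(i) give $\Gamma(f)\le\min\{(q-1)\log P(s),\,s\}$. This proves the upper bound.

Now let $f$ be the lookup function. Its first component shows that $\hat R_f=q$. Put
$$
d=\lfloor\log_2\min\{q,s/4\}\rfloor,\qquad M=2^d-1,\qquad B_j=\{0,2^{j-1}\}.
$$
For large $s$ we have $d+2M+1\le s$ and $|f(\A^s)|\le q(s+1)\le q^d$.

For $u\in\{0,1\}^M$, assign the symbol $a$ to $2u_a$ outer sources of $\Dia_{d,s}$, for each $a=1,\dots,M$. Use one more outer source to make the outer sum $0$ modulo $q$, and assign $0$ to the rest. When the inner messages sum to $l\in\{1,\dots,M\}$, the value of $f$ is $(l,c_l)$. Subtracting from $c_l$ the number of inner messages equal to $l$ leaves $2u_l$ or $2u_l+1$. So $z\mapsto f(z,y)$ determines $u$, and Theorem~\ref{th:diamond} gives
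$$
\Gamma(f)\ge\frac{M\log2}{2d}=s^{\min\{\alpha,1\}+o(1)} .
$$
\end{proof}

\section{An example network}\label{sec:example}

Let $t$ be an odd prime and $s=t^2$. The sources and relays of $\Hyp_{t,t^2}$ are the points and lines of the affine plane over $\F_t$. Each point is on $t+1$ lines, each line has $t$ points, and there are $t(t+1)$ lines. For power sums, the next theorem determines the capacity of this network within a factor $2/(1-\delta)$.

\begin{theorem}\label{th:plane}
The computing capacity of the affine plane network satisfies
$$
(t+1)\max\Bigl\{\frac1r,\frac1t\Bigr\}\le\Ccod(\Hyp_{t,t^2},f_r)\le\frac{t+1}{1-\delta}\Bigl(\frac1r+\frac1t\Bigr).
$$
\end{theorem}

\begin{proof}
Take $k=t+1$ and assign one message component to each parallel class. Every point sends each component to its line in the corresponding class. A line can forward the $t$ symbols it receives, which gives a $(t+1,t)$ solution. It can instead send their $r$ power sums, which gives a $(t+1,r)$ solution. The upper bound follows from \eqref{eq:profile} and Theorem~\ref{th:walk} with $w=t+1$ and $m=r$.
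\end{proof}

For a nonempty set $I$ of sources, let $\kappa_\N(I)$ be the least size of a cut that separates every source in $I$. The next result shows that any upper bound on the capacity that depends only on $f$ and $\kappa_\N$ must sometimes be too large by a factor of order $\sqrt s$.

\begin{corollary}
Let $s=t^2$ and $r=t$. There are networks $\N_1$ and $\N_2$ with $\kappa_{\N_1}=\kappa_{\N_2}$ and
$$
\Ccod(\N_1,f_t)\ge\frac{(1-\delta)\sqrt s}{4}\ \Ccod(\N_2,f_t).
$$
\end{corollary}

\begin{proof}
Put $v=(t+1)/2$. In $\N_1$, each source has $v$ parallel edges to a hub, and the hub has $tv$ parallel edges to $\rho$. Then $\kappa_{\N_1}(I)=v\min\{|I|,t\}$. The hub can collect $v$ messages from every source and forward $v$ values of $f_t$, so $\Ccod(\N_1,f_t)\ge v$.

To form $\N_2$, replace the hub by the affine plane network. Each source now has $v$ parallel edges to its own point, and the node at which the lines meet has $tv$ parallel edges to $\rho$. A solution for $\N_2$ yields one for the plane, so Theorem~\ref{th:plane} gives $\Ccod(\N_2,f_t)\le4v/((1-\delta)t)$.

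Clearly $\kappa_{\N_2}(I)\le v\min\{|I|,t\}$. For the reverse inequality, consider a cut that separates $I$ and omits one of the last $tv$ edges. Suppose that $m_1$ sources in $I$ have all $v$ of their out-edges in the cut. The points of the other $m_2=|I|-m_1$ sources must be separated inside the plane. By \eqref{eq:expand} with $w=t+1$ and $\Lambda=t$, this takes at least $v\min\{m_2,t\}$ further edges. The cut thus has at least $vm_1+v\min\{m_2,t\}\ge v\min\{|I|,t\}$ edges.
\end{proof}

\section{Conclusions}\label{sec:concl}

Over large alphabets, the min-cut can overestimate the computing capacity of a familiar statistic by a polynomial factor. For additive functions, the better of routing and a single linear code loses $O(\sqrt s)$, and no coding scheme improves that order in all networks. For the mean absolute deviation with $q\ge s^3$, the worst-case guarantee of routing alone is optimal up to a logarithmic factor.

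Three questions are left open here. The first is the constant in Theorem~\ref{th:hist}(i), which lies between $1/2$ and $1$ for fixed $q$. The second is whether the logarithm in Theorem~\ref{th:mad} can be removed. The third is whether the maximum function has a polynomial gap over large alphabets. All of its footprint sizes for nonempty sets equal $q$, whereas both of our converses need footprint sizes much larger than $q$ to give a large gap.

\section{Appendix}

\begin{lemma}\label{lem:entropy}
Let $f$ be additive.
\begin{itemize}
\item[(i)] If $\phi(u_1)+\dots+\phi(u_m)$ determines $u_1,\dots,u_m$ up to order, then $H_m\ge m(1-\log m)$.
\item[(ii)] If $f$ is the histogram and $j$ is a positive integer, then $H_{jq}\ge\frac{q-1}{2}\log j$.
\end{itemize}
\end{lemma}

\begin{proof}
The entropy of a random variable is at least $-\log$ of its largest point probability. In (i), that probability is at most $m!/q^m\le(m/q)^m$.

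In (ii), put $m=jq$. A multinomial coefficient is largest when its parts are equal. The Stirling bounds $m!\le \mathrm{e}\sqrt m\,(m/\mathrm{e})^m$ and $j!\ge\sqrt{2\pi j}\,(j/\mathrm{e})^j$ show that the largest probability is
$$
\frac{m!}{q^m(j!)^q}\le\frac{\mathrm{e}\sqrt q}{(2\pi)^{q/2}}\;j^{-(q-1)/2}\le j^{-(q-1)/2},
$$
where the last step uses $q\ge2$.
\end{proof}

The next lemma combines standard hashing and rounding arguments.

\begin{lemma}\label{lem:hash}
Let $f$ be additive and let $R=|f(\A^s)|$. There are a prime $p$, an integer $\ell\ge1$ with $p^\ell\le R^5$, and a map $\theta:\A\to\F_p^\ell$ such that $\theta(x_1)+\dots+\theta(x_s)$ determines $f(x)$.
\end{lemma}

\begin{proof}
Let $V$ be the additive group generated by $\phi(\A)$, and let $p_0$ be the characteristic of the underlying field. If $p_0>0$, then $V$ is a finite vector space over $\F_{p_0}$. If $p_0=0$, then $V$ is isomorphic to $\mathbb{Z}^N$ for some $N$. There are fewer than $R^2/2$ unordered pairs of distinct values of $f$.

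Suppose first that $0<p_0\le R^2$. Put $p=p_0$, and let $\ell$ be least with $p^\ell\ge R^2$. Then $p^\ell\le R^4$. A uniformly random linear map $L:V\to\F_p^\ell$ identifies a given pair of distinct elements with probability $p^{-\ell}$. So some $L$ is injective on $f(\A^s)$, and we take $\theta=L\circ\phi$.

Suppose now that $p_0=0$ or $p_0>R^2$. The elements $j\phi(1)+(s-j)\phi(0)$ with $0\le j\le s$ are values of $f$. They are distinct, since otherwise they would take $p_0>R$ values. Hence $R\ge s+1\ge3$.

Let $\chi$ be a uniformly random homomorphism from $V$ to $\mathbb{R}/\mathbb{Z}$. For nonzero $a\in V$, the value $\chi(a)$ is uniform on $\mathbb{R}/\mathbb{Z}$ if $p_0=0$, and uniform on the multiples of $1/p_0$ otherwise. In either case it lies within $1/(4R^2)$ of $0$ with probability at most $3/(2R^2)$. By the union bound, some $\chi$ sends distinct values of $f$ to points at distance at least $1/(4R^2)$ from each other.

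Fix such a $\chi$. Put $\ell=1$, and choose a prime $p$ with $4sR^2<p\le8sR^2$. Then $p\le8R^3\le R^5$. For $a\in\A$, choose $\theta(a)\in\F_p$ so that $\theta(a)/p$ is within $1/(2p)$ of $\chi(\phi(a))$ in $\mathbb{R}/\mathbb{Z}$. Then $\sum_i\theta(x_i)/p$ is within $s/(2p)<1/(8R^2)$ of $\chi(f(x))$, and so it determines $f(x)$.
\end{proof}

\end{document}
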